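# Limits of Fixed Point Invariant Generation for Multi-Path P-Solvable Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomial invariants of a loop form an ideal. For multi-path loops, Humenberger, Jaroschek and Kovács compute this ideal by a fixed point iteration, and state that $m$ rounds suffice for every extended P-solvable loop in $m$ variables. We show that this statement fails and prove bounds that replace it. We consider branches that are polynomial maps with exponential polynomials as closed forms. If the bases of each branch lie in a torsion-free multiplicative group, the worst case is exactly $\lceil m/2\rceil$ rounds, and no fixed order of the inner loops has a better worst case than the cyclic one. If the bases are nonzero and the coefficients rational, the iteration either diverges or stops within $e^{(1+o(1))m}$ rounds, and its termination is decidable. For affine loops of this kind, the largest finite number of rounds is $\exp(m^{1/2+o(1)})$. If the base $0$ is allowed, termination is undecidable and no algorithm computes the invariant ideal, already for two branches of degree at most two and a fixed number of variables.

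## 1 Introduction

The analysis of a numeric loop often rests on polynomial equations between the initial and the current values of its variables. A basis of the ideal of all such equations is the most that an equational analysis can deliver. For a single-path loop with a closed form, a basis is obtained by eliminating the loop counter. Multi-path loops are harder, since their branches can alternate arbitrarily often.

Humenberger, Jaroschek and Kovács [10] treat the $r$ branches of a loop as $r$ inner loops. One *round* applies their closed forms, in order, to the current ideal. Algorithm 1 of [10] repeats rounds until the ideal is stable. The main theorem of [10] states that this happens for every extended P-solvable loop, and its corollary bounds the number of rounds by the number $m$ of variables. Algorithm 2 of [10] performs $m$ rounds without testing for stability.

In this paper we ask how far this bound can be lowered, and for which loops any bound exists. The answer depends on the *bases* $\theta$ of the terms $\theta^n$ in the closed forms. For $m,r\ge2$ we prove the following.

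| Bases of each branch | Termination | Worst case over terminating loops |
|---|---|---|
| in a torsion-free group | always | exactly $\lceil m/2\rceil$ rounds |
| nonzero (affine loops over $\mathbb Q$) | decidable | $\exp(m^{1/2+o(1)})$ rounds |
| nonzero (polynomial loops over $\mathbb Q$) | decidable | between $e^{(1+o(1))\sqrt{m\ln m}}$ and $e^{(1+o(1))m}$ rounds |
| arbitrary | undecidable | no computable bound, for some fixed $m$ and $r=2$ |

In the first case we also find the least number of inner loops that a fixed schedule must contain. It is $r\lceil m/2\rceil-(m\bmod 2)$, compared with $m\cdot r$ in [10]. In the last case the invariant ideal itself is uncomputable. Hence no other algorithm can achieve the completeness claimed in [10].

Our upper bounds concern polynomial assignments whose closed forms are exponential polynomials. They do not cover the factorial terms, rational assignments and restarting counters that [10] also admits. Our lower bounds apply to the full class, since it contains ours.

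Section 2 fixes the model and gives a counterexample to termination in one variable. Sections 3.1, 3.2 and 3.3 treat torsion-free, invertible and general loops. Section 4 lists what remains open.

**Related Work.** Rodríguez-Carbonell and Kapur [17] prove that a related iteration stops within $2m+1$ steps for solvable assignments with positive rational eigenvalues. We use their principle that a chain of irreducible varieties must grow in dimension. Kovács [11] considers P-solvable loops. As observed in [10], her termination proof assumes an ideal to be prime that need not be. Example 3 shows that the replacement proof also fails. That example is elementary, and our contribution lies in the bounds above, for which we know of no earlier source.

The invariant ideal is computable for single-path extended P-solvable loops [9], for invertible affine loops [3], and for all affine programs [8]. Degree bounds for the closures of rational matrix groups are given in [16]. In Section 3.2 we follow Derksen, Jeandel and Koiran [3] in separating a connected normal subgroup from a discrete quotient. Our groups, however, need not lie in any algebraic group. We bound the quotient by Minkowski's method of reduction modulo primes [18], which Abboud [1] extended to finite groups of polynomial automorphisms. To apply it to quotients of infinite groups, we use a congruence argument in the style of Bell [2].

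For unrestricted polynomial programs, Hrushovski, Ouaknine, Pouly and Worrell [8] show that the invariant ideal is uncomputable. For single-path polynomial loops the problem is Skolem-hard [15]. Section 3.3 uses the homogeneous encoding of guards from [8] and the restarting simulation of counter machines from [4,13]. What is new there is that each branch is P-solvable, that two branches suffice, and that the initial values are symbolic.

## 2 Preliminaries

### 2.1 Programming Model and Invariants

Let $K$ be an algebraically closed field of characteristic zero. A *loop* is a tuple $L=(B_1,\dots,B_r)$ of polynomial maps $K^m\to K^m$, its *branches*. As in [10], tests are ignored, so $L$ stands for the program $(B_1^*;\dots;B_r^*)^*$. A branch may be the identity, which is the empty block.

**Definition 1.** A branch $B$ is *P-solvable with bases in* a finite set $\Theta\subset K$ if there are polynomial maps $p_\theta$ such that
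$$B^n(x)=\sum_{\theta\in\Theta}p_\theta(n,x)\,\theta^n\qquad(n\in\mathbb N),\tag{1}$$
where $0^0=1$. It is *invertible* if we can take $\Theta\subset K^*$, and *torsion-free* if we can take $\Theta$ inside a torsion-free subgroup of $K^*$. A loop has one of these properties if each branch has it.

Such loops are extended P-solvable in the sense of [10]. The base $0$ arises when a variable is overwritten, as in $x:=0$.

For a set $S$ of polynomial maps, let $R(S)\subseteq K^m\times K^m$ be the Zariski closure of the union of their graphs. Products of sets denote compositions, with the right factor acting first. A *schedule* is a word $w=i_1\dots i_s$ over $\{1,\dots,r\}$, and we put
$$R_w=R(B_{i_s}^{\mathbb N}\cdots B_{i_1}^{\mathbb N}).$$
We write $R_k$ for $R_w$ with $w=(1\,2\dots r)^k$, and $R_\infty$ for the closure of $\bigcup_kR_k$. The *invariant ideal* of $L$ is the vanishing ideal of $R_\infty$. After $k$ rounds, Algorithm 1 of [10] holds the vanishing ideal of $R_k$.

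**Definition 2.** The *round number* $\rho(L)\in\mathbb N\cup\{\infty\}$ is the least $k$ with $R_k=R_\infty$.

If $R_k=R_{k+1}$, then each $\mathrm{id}\times B_i$ maps $R_k$ into itself. As $R_k$ contains the diagonal, it then equals $R_\infty$. Thus Algorithm 1 terminates exactly when $\rho(L)<\infty$, using at most one extra round to detect the fixed point.

**Example 3.** Consider the loop

> **while** … **do** **if** … **then** $x:=-x$ **else** $x:=1-x$ **end if** **end while**

with closed forms $(-1)^nx$ and $\frac12+(-1)^n(x-\frac12)$. The branches generate an infinite dihedral group. For $k\ge1$ the variety $R_k$ consists of $4k$ lines, whereas $R_\infty=K^2$. So Algorithm 1 diverges. Algorithm 2 returns
$$(x'-x)(x'+x)(x'+x-1)(x'-x-1),$$
which is not an invariant, since the loop can take $x=0$ to $x'=2$.

The gap in [10, Sect. 3.2] is as follows. The variety of algebraic dependencies has a point, given by $n=0$, at which the closed form is the identity. The proposition on minimal decompositions needs such a point on *every component* of that variety. For the base $-1$, the component for odd $n$ has none.

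### 2.2 Closed Forms and Varieties

We need two basic facts. Throughout, "automorphism" means polynomial automorphism of $K^m$.

**Lemma 4.** For automorphisms $g,h$ we have $R(gSh)=(h^{-1}\times g)R(S)$. Hence $R(S)\subseteq R(S')$ implies $R(TSU)\subseteq R(TS'U)$ for all sets $T,U$ of automorphisms.

*Proof.* The identity holds for each single graph, and $h^{-1}\times g$ commutes with taking closures. For the second claim, take the union over $g\in T$ and $h\in U$. ∎

**Lemma 5.**
1. An invertible branch $B$ is an automorphism, and $R(B^{\mathbb N})=R(B^{\mathbb Z})$.
2. If $e$ is the order of the torsion subgroup of the group generated by its bases, then $B^e$ is torsion-free. Conjugates of torsion-free branches by automorphisms are torsion-free.
3. If $C_1,\dots,C_s$ are torsion-free, then $R(C_s^{\mathbb Z}\cdots C_1^{\mathbb Z})$ is irreducible.

*Proof.* Let $\phi(n,x)$ be the right side of (1), now for $n\in\mathbb Z$. An exponential polynomial with distinct nonzero bases vanishes on $\mathbb N$ only if all its coefficients vanish. Therefore the identities $\phi(n+1,x)=B(\phi(n,x))=\phi(n,B(x))$ extend to $n\in\mathbb Z$. So does every polynomial identity $q(x,\phi(n,x))=0$. This proves 1.

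The bases of $B^e$ are $e$-th powers of bases of $B$, and the bases of a conjugate are products of bases. This proves 2.

For 3, let $\eta_1,\dots,\eta_t$ be a basis of the free abelian group generated by the bases of $C_i$. The points $(n,\eta_1^n,\dots,\eta_t^n)$ are dense in $G_i=K\times(K^*)^t$, by the same fact on exponential polynomials. The closed form of $C_i$ is a regular map on $G_i\times K^m$. So the variety in question is the closure of a regular image of the irreducible variety $K^m\times G_1\times\dots\times G_s$. ∎

## 3 Bounds for P-Solvable Loops

### 3.1 Torsion-free loops

Let $L$ be torsion-free, and let $W_j$ be the variety of the first $j$ letters of the cyclic schedule $1\,2\dots r\,1\,2\dots$. Call step $j$ *productive* if $W_j\ne W_{j-1}$, and *idle* otherwise. The $W_j$ form an increasing chain of irreducible varieties with dimensions between $m$ and $2m$. Hence at most $m$ steps are productive.

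**Lemma 6.** Let $j\ge1$.
1. If step $j$ is idle, so is step $j+r$.
2. If steps $j+1,\dots,j+r-1$ are idle, so is step $j+r$.

*Proof.* Let $S$, $S'$ and $U$ be the sets of maps given by the first $j-1$, $j$ and $r$ letters. Then $W_{j+r-1}=R(SU)$ and $W_{j+r}=R(S'U)$, so 1 follows from Lemma 4.

For 2, steps $j$ and $j+r$ use the same branch $B$. The map $\mathrm{id}\times B$ sends $W_j$ into itself, and $W_{j+r-1}=W_j$ by assumption. ∎

**Theorem 7.** Let $m,r\ge2$ and $s^*=r\lceil m/2\rceil-(m\bmod2)$.
1. Every torsion-free loop with $m$ variables and $r$ branches satisfies $W_{s^*}=R_\infty$. In particular $\rho(L)\le\lceil m/2\rceil$.
2. Some affine loop with $m$ variables, $r$ branches and the single base $1$ has $\rho(L)=\lceil m/2\rceil$.
3. For every schedule $w$ shorter than $s^*$, some loop as in 2 has $R_w\neq R_\infty$.

*Proof. Upper bound.* If no step is productive there is nothing to prove. Otherwise let $T=kr+s$, with $1\le s\le r$, be the last productive step, so that $W_T=R_\infty$. By Lemma 6(1), the steps $s,s+r,\dots,s+kr$ are all productive. By Lemma 6(2), another productive step lies between any two consecutive ones. Thus $2k+1\le m$, which gives $T\le r\lceil m/2\rceil$.

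Suppose that $m$ is odd and equality holds. Then $s=r$ and $2k+1=m$ with $k\ge1$, so we have already counted all productive steps. In particular, steps $1,\dots,r-1$ are idle. By Lemma 6, steps $r+1,\dots,2r$ are idle too. But step $2r$ is productive, a contradiction.

*Lower bounds.* Let $x_0$ denote the constant $1$. Let $P$ perform $x_j:=x_j+x_{j-1}$ for all odd $j\le m$, and let $Q$ do the same for all even $j$ with $2\le j\le m$. In both cases the closed form of an updated variable is $x_j+nx_{j-1}$.

Start at the origin and apply $P^{n_1},Q^{n_2},P^{n_3},\dots$. Let $X_s$ be the closure of the set reached after $s\le m$ factors. It is irreducible and lies in $K^s\times\{0\}$. It contains $X_{s-1}$ and a point with $x_s\neq0$. By induction, $X_s=K^s\times\{0\}$. So after $m$ factors, the Jacobian determinant with respect to $n_1,\dots,n_m$ is nonzero at $x=0$, and hence nonzero as a polynomial in $x$ and the $n_i$. It follows that $R_\infty=K^{2m}$ for every loop with $P$ and $Q$ among its branches.

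Now take $B_i=P$ and $B_j=Q$, and let the other branches be the identity. Delete all letters other than $i,j$ from a schedule $w$ and merge adjacent equal letters. If $s$ letters remain, then $\dim R_w\le m+s$, since each contributes one parameter. So $R_w=R_\infty$ forces $s\ge m$. For the cyclic schedule this proves 2.

If $w$ works for all pairs $i\neq j$, then each letter occurs at least $\lfloor m/2\rfloor$ times. Moreover, of any two letters, one occurs at least $\lceil m/2\rceil$ times. Hence $|w|\ge s^*$, which proves 3. ∎

**Remark 8.** The saving is lost if an inner loop reads a counter $n$ that restarts on each entry. The assignments $x_j:=x_j+(n+1)^j-n^j$, for $j=1,\dots,m$, have the closed forms $x_j+n^j$. By the Vandermonde determinant, $k\le m$ passes through this inner loop give a variety of dimension $m+k$. So $m$ rounds are needed.

### 3.2 Invertible loops

Let $L$ be invertible, and let $\Gamma$ be the group generated by its branches. Let $M_k=(B_r^{\mathbb Z}\cdots B_1^{\mathbb Z})^k$. By Lemmas 4 and 5, $R_k=R(M_k)$ and $R_\infty=R(\Gamma)$.

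Choose torsion-free powers $C_i=B_i^{e_i}$ with $e_i\ge1$, and let $N$ be the normal subgroup of $\Gamma$ that they generate. Put
$$Z=R(N),\qquad \gamma Z=(\mathrm{id}\times\gamma)Z=R(\gamma N),\qquad H=\{\gamma\in\Gamma\mid \operatorname{graph}\gamma\subseteq Z\}.$$
For a finite group $G$, let $\operatorname{diam}G$ be the largest diameter of a connected undirected Cayley graph of $G$.

**Lemma 9.**
1. $Z$ is irreducible, and $Z=R(S)$ for some $S\subseteq M_{2m^2+m}$.
2. $H$ is a normal subgroup of $\Gamma$, and $\operatorname{graph}\gamma\subseteq\delta Z$ if and only if $\gamma H=\delta H$.
3. $\rho(L)$ is finite if and only if $F=\Gamma/H$ is finite. In that case $\rho(L)\le\operatorname{diam}F+2m^2+m$.

*Proof.* 1. Let $N_j$ be generated by the conjugates $gC_ig^{-1}$, where $g$ is a product of at most $j$ branches and inverses of branches. Put $Z_j=R(N_j)$.

Start with $S=\{\mathrm{id}\}$. While some generator $c$ of $N_j$ has $R(c^{\mathbb Z}S)\ne R(S)$, replace $S$ by $c^{\mathbb Z}S$. By Lemma 5, $R(S)$ stays irreducible, so there are at most $m$ replacements. At the end, $R(S)$ contains the diagonal and is stable under $\mathrm{id}\times N_j$. Hence $Z_j=R(S)$ is irreducible, and $S\subseteq M_{m(2j+1)}$.

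By dimension, $Z_j=Z_{j+1}$ for some $j\le m$. For $b=B_i^{\pm1}$ we get
$$(b\times b)Z_j=R(bN_jb^{-1})\subseteq Z_{j+1}=Z_j.$$
So $Z_j$ is stable under $g\times g$ for all $g\in\Gamma$. It is also stable under $\mathrm{id}\times C_i^{\pm1}$, and therefore under $\mathrm{id}\times gC_i^{\pm1}g^{-1}$. Thus $Z_j=Z$.

2. If $\gamma\in H$, Lemma 4 gives $\gamma Z=R(\gamma N)\subseteq R(NN)=Z$. Equality follows by comparing dimensions. Conversely, $\gamma Z=Z$ implies $\operatorname{graph}\gamma\subseteq Z$. So $H$ is the stabilizer of $Z$, and the equivalence follows by applying $\mathrm{id}\times\delta^{-1}$. The subgroup $H$ is normal because $Z$ is stable under every $g\times g$.

3. If $F$ is finite, then $R_\infty$ is the union of the finitely many varieties $\gamma Z=R(\gamma S)$. Each coset has a representative $\gamma\in M_{\operatorname{diam}F}$, which gives the bound.

Conversely, each branch has finite order modulo $N$. So $M_k$ meets finitely many cosets of $N$, and $R_k$ lies in a finite union of translates $\delta Z$. If $R_k=R_\infty$, the graph of each $\gamma\in\Gamma$ is irreducible and hence lies in one of these translates. By 2, $F$ is finite. ∎

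For the next two results we assume that *the branches have rational coefficients and $F$ is finite*. The inverses of the branches then have rational coefficients too. Call a prime $p$ *good* if it divides neither $|F|$ nor any denominator in the maps $B_i^{\pm1}$. For a good prime, $\Gamma$ acts on $\mathbb F_p^m$.

**Lemma 10.** Let $p$ be good. If $\gamma\in\Gamma$ fixes $a\in\mathbb F_p^m$ and its Jacobian matrix at $a$ is the identity modulo $p$, then $\gamma\in H$.

*Proof.* Let $D$ be the set of $p$-integral rational vectors that reduce to $a$. We claim that
$$\gamma^{p^{j-1}}(y)\equiv y\pmod{p^j}\qquad(y\in D,\ j\ge1).$$
This is clear for $j=1$. Assume it for $j$, put $g=\gamma^{p^{j-1}}$, and write $g(y)=y+p^jv$. The Jacobian matrix of $g$ is the identity modulo $p$ on $D$. Taylor's formula therefore gives $g(y+p^ju)\equiv g(y)+p^ju\pmod{p^{j+1}}$ for $p$-integral $u$. Hence $g^i(y)\equiv y+ip^jv\pmod{p^{j+1}}$, and $i=p$ proves the claim for $j+1$.

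Given $j$, choose a positive multiple $n$ of $|F|$ with $n\equiv1\pmod{p^{j-1}}$. Then $\gamma^n\in H$, and $\gamma^n(y)\equiv\gamma(y)\pmod{p^j}$ on $D$.

The variety $Z$ is the closure of a set of rational points, so its ideal is generated by integer polynomials. For each such polynomial $q$ we get
$$q(y,\gamma(y))\equiv q(y,\gamma^n(y))=0\pmod{p^j}.$$
As $j$ is arbitrary, $q(y,\gamma(y))=0$ on $D$. Since $D$ is Zariski dense, $\gamma\in H$. ∎

Call an integer $u$ *generic at* an odd prime $\ell$ if it is a primitive root modulo $\ell^2$, and *generic at* $2$ if $u\equiv3\pmod 8$. For such $u$ and $c\ge1$, the $\ell$-adic valuation of $u^c-1$ is given by the standard formula
$$v_\ell(u^c-1)=\begin{cases}0&\text{if }\ell-1\nmid c,\\ 2+v_2(c)&\text{if }\ell=2\text{ and }c\text{ is even},\\ 1+v_\ell(c)&\text{otherwise.}\end{cases}\tag{2}$$
In particular, the $\ell$-part of $u^c-1$ is at most $4c$. By Dirichlet's theorem, for every $\ell$ there are good primes that are generic at $\ell$.

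**Proposition 11.**
1. $|F|$ divides $2^{\lfloor m/2\rfloor}(2m)!$.
2. Every element of $F$ has order at most $e^{(1+o(1))m}$.
3. If the branches are affine, every element of $F$ has order at most $\exp(m^{1/2+o(1)})$.

*Proof.* 1. Let $p$ be good, let $O$ be an orbit of $\Gamma$ on $\mathbb F_p^m$, and let $a\in O$. Taking the Jacobian matrix at $a$ is a homomorphism from the stabilizer of $a$ to $\mathrm{GL}_m(\mathbb F_p)$. By Lemma 10 its kernel lies in $H$. So $|F|$ divides $|O|\cdot|\mathrm{GL}_m(\mathbb F_p)|$.

Summing over all orbits shows that $|F|$ divides $p^m|\mathrm{GL}_m(\mathbb F_p)|$. As $p\nmid|F|$, it divides $\prod_{c=1}^m(p^c-1)$. Now choose $p$ generic at $\ell$. For odd $\ell$, formula (2) gives
$$v_\ell(|F|)\le\sum_{i\ge0}\Big\lfloor\frac m{\ell^i(\ell-1)}\Big\rfloor\le\sum_{i\ge0}\Big\lfloor\frac{2m}{\ell^{i+1}}\Big\rfloor=v_\ell((2m)!).$$
For $\ell=2$ it gives $v_2(|F|)\le m+v_2(m!)+\lfloor m/2\rfloor=v_2((2m)!)+\lfloor m/2\rfloor$.

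2. Fix $\gamma\in\Gamma$, a prime $\ell$, and a good prime $p$ generic at $\ell$. Since $\ell\nmid p^m$, some cycle of $\gamma$ on $\mathbb F_p^m$ has a length $t$ prime to $\ell$. Let $J$ be the Jacobian matrix of $\gamma^t$ at a point of this cycle. By Lemma 10, the order of $\gamma H$ divides $t\cdot\operatorname{ord}J$.

The eigenvalues of $J$ have degree at most $m$ over $\mathbb F_p$. So the $\ell$-part of $\operatorname{ord}J$ divides $p^c-1$ for some $c\le m$. By (2), it is at most $4m$, and it is trivial for $\ell>m+1$. There are $(1+o(1))m/\ln m$ primes up to $m+1$, and the bound follows.

3. Every $\gamma\in\Gamma$ is now affine. It is P-solvable with bases in the group $\Lambda$ generated by the eigenvalues of its linear part. Let $n$ be the order of the torsion subgroup of $\Lambda$. By Lemma 5, $R(\gamma^{n\mathbb Z})$ is irreducible, so it lies in a single translate $\delta Z$. It contains the graphs of both $\mathrm{id}$ and $\gamma^n$. Hence $\gamma^n\in H$ by Lemma 9(2), and it remains to bound $n$.

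Choose $u$ generic at every prime factor of $n$. Choose $\sigma\in\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ that raises $n$-th roots of unity to the power $u$. It permutes the at most $m$ eigenvalues. Let $\mathcal C$ be the set of distinct cycle lengths of this permutation. Their sum is at most $m$, so $|\mathcal C|\le\sqrt{2m}$.

The endomorphism $\prod_{c\in\mathcal C}(\sigma^c-1)$ of $\Lambda$ kills every eigenvalue, and hence all of $\Lambda$. Applying it to a primitive $n$-th root of unity shows that $n$ divides $\prod_{c\in\mathcal C}(u^c-1)$. By (2) we have $\gcd(n,u^c-1)\le(4m)^{\tau(c)}$, where $\tau(c)\le m^{o(1)}$ is the number of divisors of $c$. Therefore $n\le(4m)^{\sqrt{2m}\,m^{o(1)}}$. ∎

To pass from element orders to diameters, we use the classification of finite simple groups and the following known results. In the first we have replaced a parameter of [5], the largest exponent of a normal abelian section, by the upper bound $E$.

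**Theorem 12.**
1. ([5, Cor. 1.3]) Let $G$ be a nontrivial finite group whose elements have order at most $E$. Let $\vartheta$ be the maximum of $1$ and the ratios $\log\operatorname{diam}T/\log\log|T|$ over the nonabelian composition factors $T$ of $G$. Then $\operatorname{diam}G=O\big(E(\log|G|)^{31+11\vartheta}\big)$.
2. ([7]) The alternating group $A_k$ has diameter at most $\exp(O(\log^4k\,\log\log k))$.
3. ([6, Thm. 1.1]) A simple group of Lie type of rank $k$ over $\mathbb F_q$ has diameter at most $q^{O(k\log^2(k+1))}$.

**Lemma 13.** If $|G|$ divides $2^{\lfloor m/2\rfloor}(2m)!$ and the elements of $G$ have order at most $E$, then $\operatorname{diam}G\le E\exp(m^{1/2+o(1)})$.

*Proof.* We have $\log|G|=O(m\log m)$. By Theorem 12(1), it suffices to show that $\log\operatorname{diam}T\le m^{1/2+o(1)}$ for every nonabelian composition factor $T$. The sporadic groups and the Tits group contribute a constant. If $T=A_k$, then $k=O(m)$ and Theorem 12(2) applies.

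Let $T$ be of Lie type, of untwisted rank $k$, over $\mathbb F_q$ with $q=\ell^f$ and $\ell$ prime. The order formulas for these groups show two things:

- $\ell^k$ divides $|T|$. Hence $\ell\le2m$ and $k\le3m$.
- $q^d-1$ divides $z|T|$ for some integers $d\ge k/8$ and $1\le z\le k+1$. For the exceptional types one can take $d=1$.

Put $\nu=df$ and suppose $\nu\ge3$. The cyclotomic value $\Phi_\nu(\ell)$ divides $z|T|$. It satisfies
$$\Phi_\nu(\ell)\ge\ell^{\varphi(\nu)}\prod_{i\ge1}(1-\ell^{-i})\ge2^{\varphi(\nu)}/4.$$
Each prime factor of $\Phi_\nu(\ell)$ either divides $\nu$ and occurs only once, or has the form $j\nu+1$. A prime of the second kind occurs in $|T|$ with exponent at most $2m/(j\nu)$, and only if it is at most $2m$. Therefore
$$\varphi(\nu)\ln2\le\ln(4\nu z)+\sum_{j=1}^{2m}\frac{2m}{j\nu}\ln(2m)=O\Big(\log(\nu m)+\frac{m\log^2m}{\nu}\Big).$$
Since $\varphi(\nu)=\nu^{1-o(1)}$, we obtain $\nu\le m^{1/2+o(1)}$. This bound is trivial for $\nu\le2$. Finally $k\log q\le8\nu\log(2m)$, and Theorem 12(3) completes the proof. ∎

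**Theorem 14.** Let $L$ be an invertible loop in $m$ variables with rational coefficients, and suppose $\rho(L)<\infty$. The following bounds hold uniformly in the number of branches, their degrees and their coefficients.
1. $\rho(L)\le2^{\lfloor m/2\rfloor}(2m)!+2m^2+m$.
2. $\rho(L)\le e^{(1+o(1))m}$.
3. If the branches are affine, then $\rho(L)\le\exp(m^{1/2+o(1)})$.

On the other hand, there are loops in $m$ variables with two linear branches over $\mathbb Z$ and bases $\pm1$ for which $e^{(1+o(1))\sqrt{m\ln m}}\le\rho(L)<\infty$.

*Proof.* Part 1 follows from Lemma 9(3), Proposition 11(1) and $\operatorname{diam}F\le|F|$. It does not use Theorem 12. Parts 2 and 3 follow from Lemma 9(3), Proposition 11 and Lemma 13.

For the lower bound, take a permutation of the variables of maximal order $g(m)$. By Landau's theorem [12], $\ln g(m)\sim\sqrt{m\ln m}$. Every cycle is a product of two reflections. So the permutation can be written as $B_2B_1$ with $B_1^2=B_2^2=\mathrm{id}$. These are valid loop bodies, since a swap is the block $x:=x+y;\ y:=x-y;\ x:=x-y$.

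The group $\Gamma$ is finite, so $\rho(L)<\infty$. Distinct elements of $\Gamma$ give distinct components of $R_\infty$. For $k\ge1$, the set $M_k$ consists of alternating products and has at most $4k$ elements. Hence $\rho(L)\ge g(m)/4$. ∎

**Corollary 15.** For invertible loops with rational coefficients, it is decidable whether Algorithm 1 of [10] terminates.

*Proof.* Run it for one round more than the bound in Theorem 14(1). ∎

**Example 16.** Some restriction on the coefficients is needed in Theorem 14. Let $\zeta$ be a root of unity of order $n$. The involutions $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(\zeta y,\zeta^{-1}x)$ have a product of order $n$. The argument above gives $n/4\le\rho(L)<\infty$, although $m=2$.

### 3.3 Loops with non-invertible branches

Fix a recursively enumerable set $\mathcal W\subseteq\mathbb N$ that is undecidable. There is a deterministic counter machine [14], with counters $c_1,\dots,c_h$, that enumerates $\mathcal W$ in the following sense. Started with zero counters, it runs forever, and the values of $c_1$ at its visits to a state $q_{\rm out}$ are exactly the elements of $\mathcal W$.

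We may assume that no instruction stays in its state and that the initial state $q_0$ is never re-entered. We may also assume that $q_0$ and $q_{\rm out}$ carry skip instructions.

For $a\in\mathbb N$ we define a nondeterministic system $\Sigma_a$ with one more counter $u$. It starts in $(q_0,0,0)$, and its transitions follow the control flow of the machine as shown below.

| Instruction | Guard | Update |
|---|---|---|
| increment $c_i$ | $u\ne0$ | $c_i:=c_i+1;\ u:=u-1$ |
| decrement $c_i$ | $c_i\ne0$ | $c_i:=c_i-1;\ u:=u+1$ |
| successful zero test of $c_i$ | none | $c_i:=0$ |
| skip at $q_{\rm out}$ | $c_1-a\ne0$ | none |
| other skips | none | none |
| restart, from any $q\neq q_0$ to $q_0$ | none | $u:=1+\sum_ic_i;\ c:=0$ |

**Lemma 17.** $\Sigma_a$ has finitely many reachable configurations if and only if $a\in\mathcal W$.

*Proof.* Call $u+\sum_ic_i$ the *weight*. All counters stay nonnegative. Between restarts the weight is constant, except that it drops when a zero test is taken with $c_i\neq0$. We call such a step a *cheat*.

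Let $a\notin\mathcal W$. Since $\mathcal W$ is infinite, the counter sum of the machine is unbounded. From $(q_0,0,n)$ we can thus follow the machine until it attempts an increment with $\sum_ic_i=n$. A restart then leads to $(q_0,0,n+1)$. So infinitely many configurations are reachable.

Let $a\in\mathcal W$, and let $b$ be the largest counter sum of the machine up to its first output of $a$. Consider a segment of a run that starts in $(q_0,0,n)$ with $n\le b+1$ and ends with the next restart. Without a cheat, it follows the machine and cannot pass that output, so the new weight is at most $b+1$. With a cheat, we have $\sum_ic_i\le n-1$ at the restart, so the new weight is at most $n$. By induction, the weight never exceeds $b+1$. ∎

We now turn $\Sigma_a$ into a loop. Let $V=\bigoplus_qK^{h+2}$ have one block $y_q$ for each state. For a configuration $\kappa=(q,c,u)$, let $v(\kappa)\in V$ have the entries $(1,c,u)$ in block $q$ and zeros elsewhere. Distinct configurations span distinct lines. Let $X_a$ be the union of the lines $Kv(\kappa)$ over all reachable $\kappa$. By Lemma 17,
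$$\dim\overline{X_a}=1\iff a\in\mathcal W.\tag{3}$$

A transition $e$ from $q$ to $q'\ne q$ has an affine update $\alpha$ and an affine guard $\lambda\ne0$, where $\lambda=1$ if there is no guard. Homogenizing both gives a quadratic map $f_e$ on $K^{h+2}$ with
$$f_e\big(s\cdot(1,c,u)\big)=s^2\lambda(c,u)\cdot(1,\alpha(c,u)).$$
The loop $L_a$ has the variables $(y,z,t)\in V\times K^2$ and the following branches, where $\kappa_0$ is the initial configuration:

- $E_e$, for each transition $e$: $\quad y_{q'}:=y_{q'}+f_e(y_q);\ y_q:=0$.
- $D$: $\quad y:=2y$.
- $G_j$, for each coordinate $j=1,\dots,d$ of $V$: $\quad y_j:=y_j+t$.
- $I$: $\quad y:=z\,v(\kappa_0);\ t:=0$.

The maps $E_e$ and $I$ are idempotent. An idempotent map $B$ has the closed form $0^n\,x+(1-0^n)B(x)$. So $L_a$ is P-solvable with bases in $\{0,1,2\}$. Every branch fixes the origin.

**Proposition 18.** We have $\rho(L_a)<\infty$ if and only if $a\in\mathcal W$. Moreover,
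$$\{y'\mid(0,1,1;\,y',1,0)\in R_\infty\}=\overline{X_a}.\tag{4}$$

*Proof.* Consider the closed sets
$$Y=\{z'=z,\ t'=t\},\qquad Y_\kappa=\{z'=z,\ t'=0,\ y'\in Kv(\kappa)\}.$$
A composition without $I$ has its graph in $Y$. In any other composition, consider the part after the last $I$. There $t=0$, so the $G_j$ act trivially. Applied to a multiple of $v(\kappa)$, the branch $E_e$ does one of three things:

- It changes nothing, if $e$ starts in another state.
- It yields $0$, if the guard of $e$ fails.
- Otherwise it yields a multiple of $v(\kappa')$, where $\kappa'$ is the successor of $\kappa$.

Hence $R_k$ lies in the union of $Y$ and the finitely many $Y_\kappa$ with $\kappa$ reachable in at most $kr$ transitions. Here $r$ is the number of branches of $L_a$.

Conversely, the graphs of the maps
$$G_d^{n_d}\cdots G_1^{n_1}\qquad(n_1,\dots,n_d\ge1)\tag{5}$$
are dense in $Y$. If the transitions $e_1,\dots,e_j$ lead from $\kappa_0$ to $\kappa$, then the maps
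$$D^nE_{e_j}\cdots E_{e_1}I\qquad(n\ge1)\tag{6}$$
send $(y,z,t)$ to $(2^ns\,z^{2^j}v(\kappa),z,0)$ for a constant $s\ne0$. Their graphs are therefore dense in $Y_\kappa$.

So $R_\infty$ is the closure of $Y\cup\bigcup_\kappa Y_\kappa$, taken over the reachable $\kappa$, which gives (4). If $a\in\mathcal W$, this union is finite and is attained in finitely many rounds. If $a\notin\mathcal W$, then the slice of each $R_k$ defined as in (4) lies in finitely many lines. By (3) and (4), $R_k\ne R_\infty$. ∎

It remains to merge all branches into two. This is the least possible number, since a single branch has $\rho\le1$.

**Theorem 19.** There are a constant $m$ and a computable family of P-solvable loops $L'_a$, for $a\in\mathbb N$, in $m$ variables, with the following properties. Each loop has two branches: a permutation of the variables, and a map of degree two with integer coefficients.
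1. Algorithm 1 of [10] terminates on $L'_a$ if and only if $a\in\mathcal W$.
2. No computable function of $a$ bounds the finite values of $\rho(L'_a)$.
3. No algorithm computes a basis of the invariant ideal of $L'_a$ from $a$.

*Proof.* Let $B_1,\dots,B_r$ be the branches of $L_a$, acting on $U=V\times K^2$. The new state space consists of blocks $x_i\in U$ indexed by $i\in\mathbb Z/2^{r+1}\mathbb Z$. Its dimension does not depend on $a$.

The branch $\sigma$ moves block $i$ to position $i+1$. The branch $\beta$ applies $B_j$ to block $2^j$, for $j=1,\dots,r$, and sets all other blocks to zero. Both are P-solvable, since $\sigma$ has finite order and $\beta$ acts blockwise. Put $L'_a=(\sigma,\beta)$ and write $R'_k$ for its varieties. Let $\pi_i$ be the projection onto block $i$, and let $\iota_i$ be the inclusion of block $i$.

*The compositions.* The map $\beta_p=\sigma^{-p}\beta\sigma^p$ acts on block $i$ as $B_j$ if $i+p=2^j$, and as zero otherwise. Every composition of $\sigma$ and $\beta$ has the form $\sigma^c\beta_{p_l}\cdots\beta_{p_1}$. If the residues $p_1,\dots,p_l$ are all equal, it is obtained within two rounds.

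Suppose instead that two residues $p\ne p'$ occur. A block that is set to zero stays zero. So block $i$ can survive only if $i+p=2^j$ and $i+p'=2^{j'}$ for some $j\neq j'$. The differences $2^j-2^{j'}$ with $j\ne j'$ are pairwise distinct modulo $2^{r+1}$. Hence $p-p'$ determines $j$, and thus $i$. The composition is therefore zero or of the form $\iota_{i'}\,g\,\pi_i$, where $g$ is a composition of the $B_j$.

Conversely, let $g=B_{j_s}^{n_s}\cdots B_{j_1}^{n_1}$ have positive exponents and involve at least two different indices. Then
$$\iota_{i'}\,g\,\pi_i=\sigma^{i'-i}\beta_{2^{j_s}-i}^{n_s}\cdots\beta_{2^{j_1}-i}^{n_1},$$
and this map is obtained within $s+1$ rounds. In particular, this applies to the maps (5) and (6).

*Termination for $a\in\mathcal W$.* The graph of each map $\iota_{i'}g\pi_i$ lies in one of the finitely many sets
$$\{(x,\iota_{i'}(w))\mid(x_i,w)\in R_\infty\}.$$
By (5) and (6), each of these sets is contained in some $R'_k$. Every other composition is the zero map or is obtained within two rounds. Hence $\rho(L'_a)<\infty$.

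*A slice.* Let $x^*$ be the state with all blocks equal to $(0,1,1)$. For $k\le\infty$ put
$$\Omega_k=\{y'\mid(x^*,\iota_0(y',1,0))\in R'_k\}.$$
For a composition of $k$ rounds, output block $0$ is either zero or $g(x_i)$. Here $i$ depends only on the composition, and $g$ is a product of at most $k$ powers of the $B_j$. Taking closures gives, for all $k\le\infty$,
$$R'_k\subseteq\{x'_0=0\}\cup\bigcup_i\{(x_i,x'_0)\in R_k\}.$$
By the proof of Proposition 18, $\Omega_k$ lies in finitely many lines for finite $k$, and $\Omega_\infty\subseteq\overline{X_a}$. The maps (6) give the reverse inclusion, so $\Omega_\infty=\overline{X_a}$.

*Conclusion.* If $a\notin\mathcal W$, then (3) shows that $\Omega_k\ne\Omega_\infty$ for all finite $k$. This completes the proof of 1. A computable bound on the finite round numbers would decide termination, which proves 2. From a basis of the invariant ideal we obtain equations for $\Omega_\infty$ by substitution, and then its dimension by a Gröbner basis computation. By (3) this would decide $\mathcal W$, which proves 3. ∎

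## 4 Conclusions

The iteration bound of [10] is too large for one class of loops and invalid for others. For torsion-free loops, Algorithm 2 can be cut to $r\lceil m/2\rceil-(m\bmod2)$ inner loops, and no fixed schedule is shorter. With roots of unity among the bases, Algorithm 2 is unsound and Algorithm 1 may diverge. For invertible loops over $\mathbb Q$ this divergence can be recognized after a number of rounds that depends only on $m$. Once branches may overwrite variables, no complete method exists.

Two questions remain open here. First, our bounds for nonlinear invertible loops do not match. By Lemma 13, the upper bound would drop to $\exp(m^{1/2+o(1)})$ if Proposition 11(3) held without the assumption that the branches are affine. Second, we do not know whether the invariant ideal is computable for nonlinear invertible loops on which the iteration diverges.
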